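# A Short Proof of Exactness for Affine Rules in Robust Location-Transportation Problems

Claude

*Autonomous unpublished manuscript*

This note concerns the multi-period robust location-transportation problem with non-negative demand in a budgeted uncertainty set. Ardestani-Jaafari and Delage showed that specific affine approximations of this problem are exact in three situations: when capacity is free and its upper bound is large enough, when the budget is full, and when the budget equals one. Their proof treats these situations separately, using a minimax theorem, a theorem on constraint-wise uncertainty, and a comparison of linear programs indexed by extreme points. We derive all three from one observation. If the realized demand is replaced by a random scenario whose mean is no larger, then the expected optimal shipment plan is feasible and earns at least the optimal worst-case profit. Each situation comes down to choosing that scenario. The proof is self-contained, uses no duality, and gives the optimal rules explicitly.

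*Key words*: facility location, robust optimization, affine decision rules, budgeted uncertainty, exactness

## 1. Introduction

A company that builds a distribution network fixes the locations and sizes of its facilities long before it sees any orders. Shipments can wait until the orders arrive. Robust models that respect this timing are hard to solve (Atamtürk and Zhang 2007), so shipments are commonly restricted to affine functions of demand. It is then important to know when the restriction costs nothing.

We consider the model of Ardestani-Jaafari and Delage (2018), abbreviated AD, with $L$ candidate facilities, $N$ customers and $T$ periods. The strategic decisions are the locations $I\in\{0,1\}^L$ and the capacities $0\le Z\le MI$, which cost $K^\top I+C^\top Z$. A unit produced at facility $i$ and sold to customer $j$ earns the margin $a_{ij}:=\eta-d_{ij}-c_i$, that is, the price less the transportation and production costs. As $c\ge0$, we may take production equal to shipments. A period with demand $u\in\mathbb R^N_+$ therefore yields

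$$
h(Z,u):=\max_{Y\ge 0}\Big\{\langle a,Y\rangle \;:\; \sum_j Y_{ij}\le Z_i\ \ \forall i,\quad \sum_i Y_{ij}\le u_j\ \ \forall j\Big\}, \tag{1}
$$

where $\langle a,Y\rangle=\sum_{i,j}a_{ij}Y_{ij}$. The maximum is attained because the feasible set is compact and contains $0$.

Demand is $D=\bar D+D^+-D^-\in\mathbb R^{N\times T}$, where the *scenario* $(D^+,D^-)$ belongs to

$$
\mathcal D_2:=\Big\{(D^+,D^-)\;:\; D_j^{t\pm}=\hat D_j^{t\pm}\delta_j^{t\pm},\ \ \delta^\pm\ge0,\ \ \delta_j^{t+}+\delta_j^{t-}\le1,\ \ \sum_{t,j}(\delta_j^{t+}+\delta_j^{t-})\le\Gamma\Big\}.
$$

Let $\mathcal D$ be the set of demands obtained in this way. We assume that $\Gamma\ge0$, $\hat D^\pm\ge0$ and $\hat D^-\le\bar D$, so that demand is non-negative. As in AD, the constant $M$ is large. Precisely, we assume $M\ge\sum_jD_j^t$ for all $D\in\mathcal D$ and all $t$. The multi-period robust location-transportation problem is

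$$
\text{(MRLTP)}\qquad \underset{I,Z}{\text{maximize}}\ \ f(I,Z):=v(Z)-C^\top Z-K^\top I,\qquad v(Z):=\min_{D\in\mathcal D}\sum_t h(Z,D^t). \tag{2}
$$

Theorem 1 of AD names affine approximations that solve (2) exactly when $C=0$, when $\Gamma=NT$, and when $\Gamma=1$.¹ The result is theirs, and our contribution is a simpler proof:

1. One averaging lemma establishes feasibility and optimality in all three cases. The only work left in each case is to choose a random demand and read off the form of the resulting rule.

2. A direct argument, which cancels excess deliveries, shows that no approximation overstates the worst-case profit. This includes the two penalized models. No result of AD, or of any other paper, is used.

Section 2 discusses related results and Section 3 recalls the approximations. Section 4 states and proves the theorem. Section 5 compares the new proof with the original.

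## 2. Prior work

Ben-Tal et al. (2004) introduced affine decision rules and showed that static decisions suffice when uncertainty is constraint-wise, a result later extended by Marandi and den Hertog (2018). Chen and Zhang (2009) let the rules react separately to upward and downward deviations. For facility location, Baron et al. (2011) proposed shipping a fixed fraction of each customer's demand, which is the form our rule takes when $C=0$. Bertsimas and Goyal (2012) proved that affine rules are optimal in two-stage problems whose uncertainty set is a simplex. Their idea of interpolating optimal decisions between vertices underlies both AD's argument and ours for $\Gamma=1$.

AD (Appendix C) handle $C=0$ by a change of variables and Sion's minimax theorem, and $\Gamma=NT$ by the constraint-wise theorem. For $\Gamma=1$, they prove that the recourse value is concave, list the $2NT+1$ extreme points, and rewrite both the exact and the affine problem until the two linear programs agree. They justify the penalized models by applying linear programming duality twice (Appendix B). We are not aware of another complete proof of their theorem.

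The closest later work is on *domination*. Ben-Tal et al. (2020) map each realization into a simplex of less favorable realizations and combine the decisions at its vertices. Thomä et al. (2023) extend this to multi-stage covering problems. Our lemma is a probabilistic form of the same idea, and our rule (5) has the shape of their equation (6). They obtain the vertex decisions from a joint linear program with nonanticipativity constraints, and the resulting rule may depend on the whole history. AD's theorem requires a rule that depends on the current period only. We get this by selecting one optimal plan per demand vector, so no joint program is needed.

For two-stage problems, Georghiou et al. (2026) give conditions under which affine rules are optimal in every scenario, and Leclère (2026) characterizes when they are exact for every right-hand side. The argument below does not need these general results.

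## 3. Seven conservative approximations

All of the models in AD's theorem have a common form.² Fix $Z$. A *rule* assigns to each scenario shipments $Y^t\in\mathbb R^{L\times N}$ and excess allowances $\theta^t\in\mathbb R^N$. It is *admissible* if, in every scenario of the model and for all $i,j,t$,

$$
Y^t\ge0,\qquad \theta^t\ge0,\qquad \sum_jY_{ij}^t\le Z_i,\qquad \sum_iY_{ij}^t\le D_j^t+\theta_j^t. \tag{3}
$$

Its profit is $\sum_t\big(\langle a,Y^t\rangle-B^\top\theta^t\big)$, where the penalties satisfy $B_j\ge\max_ia_{ij}$. We take $B\ge0$ in the main text, and Appendix A removes this restriction. The models differ only in the entries of Table 1.

**Table 1.** The approximation models.

| Model | $Y_{ij}^t$ is affine in | $\theta_j^t$ is | Scenarios |
|---|---|---|---|
| RC | nothing (constant) | $0$ | $\mathcal D_2$ |
| RFVB1 | $D_j^t$ | $0$ | $\mathcal D_2$ |
| RFVB2 | $D_j^{t+},D_j^{t-}$ | $0$ | $\mathcal D_2$ |
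| AARC | $D^t$ | $0$ | $\mathcal D_2$ |
| LAARC | $D^{t+},D^{t-}$ | $0$ | $\mathcal D_2$ |
| ELAARC | $D^{t+},D^{t-}$ | linear in $D_j^{t+},D_j^{t-}$ | $\mathcal D_2$ |
| HD-ELAARC | $D^{1-},\dots,D^{t-}$ | linear in $D_j^{1-},\dots,D_j^{t-}$ | $\mathcal D_2\cap\{D^+=0\}$ |

Let $v_{\mathcal M}(Z)$ be the supremum of the worst-case profit over the admissible rules of model $\mathcal M$. That model maximizes $f_{\mathcal M}(I,Z):=v_{\mathcal M}(Z)-C^\top Z-K^\top I$.

## 4. Theoretical analysis of the approximations

We first show that the models are ordered and that all of them are conservative.

**Proposition 1.** *For every $Z\ge0$,*

$$
v_{\rm RC}\le v_{\rm RFVB1}\le \left\{\begin{matrix}v_{\rm RFVB2}\\ v_{\rm AARC}\end{matrix}\right\}\le v_{\rm LAARC}\le v_{\rm ELAARC}\le v_{\text{HD-ELAARC}}\le v .
$$

*Proof.* Up to ELAARC, each inequality enlarges the class of rules, since $D_j^t$ is affine in $(D_j^{t+},D_j^{t-})$. Restricting an ELAARC rule to $D^+=0$ gives an HD-ELAARC rule and cannot lower its worst-case profit.

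For the last inequality, take an admissible HD-ELAARC rule and any $D=\bar D+D^+-D^-\in\mathcal D$. Let $(Y^t,\theta^t)$ be the rule's decisions in scenario $(0,D^-)$. Customer $j$ receives at most $\bar D_j^t-D_j^{t-}+\theta_j^t\le D_j^t+\theta_j^t$. Cancel whatever it receives beyond $D_j^t$. This removes at most $\theta_j^t$ units, each of margin at most $B_j$, and leaves a plan that is feasible in (1) for $D^t$. Hence

$$\langle a,Y^t\rangle-B^\top\theta^t\le h(Z,D^t).$$

Summing over $t$ shows that the rule's worst-case profit is at most $\sum_th(Z,D^t)$, for every $D\in\mathcal D$. □

The reverse inequalities all come from the next lemma. Fix $Z$, and for each demand vector $u$ fix one optimal solution $y(u)$ of (1).

**Lemma 1 (Averaging).** *Let $D\in\mathcal D$, and let $\tilde D$ be a random element of $\mathcal D$ that takes finitely many values and satisfies $\mathbb E[\tilde D]\le D$. Then the plans*

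$$
Y^t:=\mathbb E\big[y(\tilde D^t)\big],\qquad t=1,\dots,T, \tag{4}
$$

*satisfy (3) with $\theta=0$, and their total profit is at least $v(Z)$.*

*Proof.* Averaging preserves non-negativity and the capacity constraints, and $\sum_iY_{ij}^t\le\mathbb E[\tilde D_j^t]\le D_j^t$. Since $\tilde D$ always lies in $\mathcal D$,

$$\sum_t\langle a,Y^t\rangle=\mathbb E\Big[\sum_th(Z,\tilde D^t)\Big]\ge v(Z).\qquad\square$$

**Theorem 1 (Ardestani-Jaafari and Delage).** *Under the assumptions of Sections 1 and 3, the following hold.*

*(i) If $C=0$, then $f_{\mathcal M}(I,MI)=f(I,MI)=\max_Zf(I,Z)$ for every $I$, where $\mathcal M$ is any of RFVB1, RFVB2, AARC, LAARC, ELAARC and HD-ELAARC.*

*(ii) If $\Gamma=NT$, then $f_{\mathcal M}=f$ for all seven models.*

*(iii) If $\Gamma=1$, then $f_{\mathcal M}=f$ for LAARC, ELAARC and HD-ELAARC.*

*In each case the listed models are therefore equivalent to the MRLTP: they have its optimal value and its optimal location vectors, and each of their optimal pairs $(I,Z)$ is optimal for it. In (ii) and (iii), the sets of optimal pairs coincide.*

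*Proof.* In each case we attach to every scenario a random demand $\tilde D$ as in Lemma 1. Formula (4) then defines an admissible rule with worst-case profit at least $v(Z)$. If this rule has the form required by some model, Proposition 1 gives $v_{\mathcal M}(Z)=v(Z)$ for that model and for every model above it. So only the form of the rule needs checking.

*Case $C=0$.* Capacity is free and enlarging it only relaxes (1), so $Z=MI$ maximizes $f(I,\cdot)$. Fix this $Z$. Assign each customer to an open facility of largest margin, leaving the customer unassigned if no open facility has a positive margin. Let $X_{ij}\in\{0,1\}$ record the assignment. For $D\in\mathcal D$, the plan $(X_{ij}D_j^t)_{i,j}$ is feasible because $\sum_jD_j^t\le M$. It is optimal because every unit of demand earns the most it can. Choose this plan as $y(D^t)$ and take $\tilde D=D$. Then (4) reads

$$Y_{ij}^t=X_{ij}D_j^t,$$

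which is an RFVB1 rule.

*Case $\Gamma=NT$.* Take $\tilde D=\bar D-\hat D^-$, which belongs to $\mathcal D$ and lies below every $D\in\mathcal D$. Then (4) reads

$$Y^t=y(\bar D^t-\hat D^{t-}),$$

which is constant and hence an RC rule.

*Case $\Gamma=1$.* The numbers $p_k^t:=D_k^{t-}/\hat D_k^{t-}$, with $0/0:=0$, are non-negative and sum to at most one. With probability $p_k^t$, let $\tilde D$ be $\bar D$ with the single entry $(k,t)$ lowered by $\hat D_k^{t-}$. With the remaining probability, let $\tilde D=\bar D$. Then $\tilde D\in\mathcal D$ and $\mathbb E[\tilde D]=\bar D-D^-\le D$. In period $t$, the vector $\tilde D^t$ equals $\bar D^t-\hat D_k^{t-}e_k$ with probability $p_k^t$, where $e_k$ is the $k$th unit vector, and equals $\bar D^t$ otherwise. So (4) reads

$$
Y^t=y(\bar D^t)+\sum_k\frac{D_k^{t-}}{\hat D_k^{t-}}\Big[y(\bar D^t-\hat D_k^{t-}e_k)-y(\bar D^t)\Big]. \tag{5}
$$

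This is affine in $D^{t-}$ alone, so it is a LAARC rule.

The equivalence follows because $f_{\mathcal M}\le f$ everywhere and, for each $I$, the two functions have the same maximum over $Z$. □

The following example illustrates rule (5). It also shows that conclusion (i) cannot be strengthened to $f_{\mathcal M}=f$.

**Example 1.** Take one open facility, two customers and one period, with unit margins, $C=K=0$, $M=3$, $\bar D=\hat D^\pm=(1,1)$ and $\Gamma=1$. Then $v(Z)=\min(Z,1)$, so $Z=1$ is optimal for the MRLTP. With $y(1,1)=(\tfrac12,\tfrac12)$, rule (5) ships $\tfrac12(1-D_1^-+D_2^-)$ to the first customer and $\tfrac12(1+D_1^--D_2^-)$ to the second. It always earns $1$.

Now consider an admissible RFVB1 rule $Y_j=X_jD_j+W_j$ at $Z=1$. It has $W_j=0$, because $D_j$ can vanish. The capacity constraints at demands $(2,1)$ and $(1,2)$ give $X_1+X_2\le 2/3$. The rule therefore earns at most $1/3$ at one of the demands $(1,0)$ and $(0,1)$.

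## 5. Conclusion

The three exactness conditions have a common explanation: under each of them, optimal plans can be averaged over less favorable demands in a way that produces an affine rule. Table 2 shows what this replaces in the original proof.

**Table 2.** Ingredients of the two proofs.

| Step | Original proof | This proof |
|---|---|---|
| Penalized models are conservative | Duality, applied twice | Cancel excess deliveries |
| $C=0$ | Change of variables and Sion's theorem | Lemma 1 with the realized demand |
| $\Gamma=NT$ | Constraint-wise uncertainty theorem | Lemma 1 with the lowest demand |
| $\Gamma=1$ | Concavity, extreme points, and matching of two linear programs | Lemma 1 with at most one demand lowered at random |

The difficulty specific to several periods is that the budget couples them while each shipment may see only its own period. Averaging resolves this without further work. The profit guarantee uses the joint distribution of $\tilde D$, whereas the plan $Y^t$ uses only the distribution of $\tilde D^t$.

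## Endnotes

1. Theorem, equation and appendix numbers attributed to AD refer to the manuscript version of their article.

2. The rows of Table 1 are AD's models (2), (6), (7), (8), (9), (11) and (13), in that order. Their objective (11a) is printed without the margin factor. We include it, as they do in (10a), (12a) and (13a).

## Appendix A: Negative penalties

AD suggest $B_j=\max_ia_{ij}$, which is negative when customer $j$ is unprofitable from every facility. Theorem 1 holds in that case too. The sign of $B$ was used only for the last inequality of Proposition 1, so we revisit that step.

Given $D\in\mathcal D$, evaluate the HD-ELAARC rule at the scenario obtained from $(0,D^-)$ by setting $D_j^{t-}=0$ for all $t$ and all $j$ with $B_j<0$. This scenario still belongs to $\mathcal D_2$. Each such customer has $\theta_j^t=0$, because $\theta_j^t$ is linear in that customer's own deviations. Cancel all deliveries to these customers, which cannot reduce the profit since their margins are negative. Treat the other customers as before. This again gives $\langle a,Y^t\rangle-B^\top\theta^t\le h(Z,D^t)$ for every $t$. □
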